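\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\poly}{\mathrm{poly}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Fixed-Parameter Tractable Learning of\\ Mixed Multinomial Logits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study choice among $A$ items by customers who belong to one of $M$ latent contexts. Each customer is offered a slate of items, picks one according to the multinomial logit (MNL) of her context, and does not return. The learner must predict the choice probabilities on every slate. Provable learning in this model is a long-standing problem, and the guarantees we know of cover a single MNL or restricted mixtures of two. We show that the problem is \emph{fixed-parameter tractable}. An adaptive algorithm reaches error $\epsilon$ on all slates with $2^{\poly(M)}\poly(A,1/\epsilon)$ customers and in time $f(M)\poly(A,1/\epsilon)$, where the degrees of the polynomials do not depend on $M$. We assume nothing about separation, rank, mixing weights or the range of the item weights. The main tool is experimental design. Disjoint core sets of items give access to the moments that a returning customer would reveal, and these moments certify a low-dimensional description of the catalog. Large slates are essential: with slates of size $A^{0.99}$, every algorithm needs $A^{\Omega(M)}$ customers.
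\end{abstract}

\section{Introduction}
A choice model predicts which item a customer will take from the slate she is offered. Consider an online store that shows each anonymous visitor one page of products and records what she selects. Visitors come from a few market segments with different tastes, and the store never learns who belongs to which. To decide what to display, it needs predictions for exponentially many slates, nearly all of which it will never try.

The standard model of such a population is a mixture of multinomial logits \cite{mcfadden2000}. Chierichetti, Kumar and Tomkins \cite{ckt2018} gave the first polynomial-time algorithm for learning a mixture from its choices on slates. It handles two components of equal weight and uses exact choice probabilities. They left unequal weights and more components open (see also \cite{tang2020}). For a single MNL, the cost of predicting all slates from samples was recently determined in \cite{cgk2026}.

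We approach mixtures through an idea that Kwon, Efroni, Caramanis and Mannor \cite{kwon2022} introduced for latent multi-armed bandits (LMABs). The parameters of $M$ contexts span an $M$-dimensional subspace. Second-order moments reveal this subspace, and experimental design selects a core set of coordinates that determines all others. Higher-order moments are then needed only on the core set, which keeps $M$ out of the exponent of $A$.

\subsection{Our Results and Contributions}
The naive learner estimates each of the $2^A$ slates separately. A natural improvement is to measure small slates and extrapolate to large ones. However, any such method needs $A^{\Omega(M)}$ customers (Proposition~\ref{prop:lower}), which is prohibitive for a large catalog even with a handful of segments. This leads to our question: \emph{can every mixture of $M$ logits be learned at a cost whose exponents in $A$ and $1/\epsilon$ do not grow with $M$?}

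We prove that it can. Theorem~\ref{thm:main} gives error $\epsilon$ on all slates from $2^{\poly(M)}\poly(A,1/\epsilon)$ customers, who are shown only $2^{\poly(M)}\tilde O(A^2)$ distinct slates. The running time is $f(M)\poly(A,1/\epsilon)$. The mixture is arbitrary, and its parameters need not be identifiable.

Two features of choice models make the approach of \cite{kwon2022} hard to carry out. First, a customer chooses only once, so even second-order moments are unobserved. We show that they are nevertheless determined by the data on items that are spanned by many \emph{disjoint} core sets. Second, item weights may range over arbitrarily many orders of magnitude, in a different order for each context. We use the sunflower lemma to find sets of items on which every context has a simple scale structure.

\subsection{Related Work}
\paragraph{Learning logits from slates} A single MNL can be learned on all slates, in total variation, from $\Theta(A\log A/\epsilon^2)$ adaptive samples \cite{cgk2026}. Tang \cite{tang2020} extended \cite{ckt2018} to two components with known unequal weights, assuming identifiability and comparable choice probabilities. General random utility models contain our model, but the algorithms for them use super-polynomially many queries \cite{cgk2024}. We know of no earlier bound of the form $f(M)\poly(A,1/\epsilon)$ for arbitrary mixtures, even for sample complexity alone.

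\paragraph{Richer feedback} Other work observes several comparisons from the same user \cite{oh2014}, full rankings \cite{zhao2016}, or the user's type \cite{kallus2016}. Correlations within a context can then be measured directly. Our learner has none of these.

\paragraph{Latent bandits} From \cite{kwon2022} we take the plan of establishing linear structure through second moments and then restricting the expensive measurements to a core set. We also use their observation that core-set guarantees multiply across the slots of a product. In an LMAB the moments come from repeated actions within an episode. Here they must be deduced from choices made by different customers.

\paragraph{Miscellaneous} Disjoint spanning sets of coordinates appear in identifiability proofs for latent class models \cite{allman2009}, and barycentric spanners were used for mixtures of product distributions in \cite{chen2019}. We also use several standard devices: squared annihilating polynomials from the method of moments (see \cite{wu2020}), sampling in the style of Clarkson \cite{clarkson1995}, rounding at a vertex \cite{beck1981}, and cross-multiplication of rational fits as in Berlekamp--Welch decoding. Our lower bound uses identical items, as do the non-identifiable examples of \cite{zhao2016}.

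\section{Preliminaries}
\subsection{Problem Setup}
Let $\mA$ be a set of $A\ge2$ items. A \emph{slate} is a nonempty subset of $\mA$. For a weight vector $\mu$, a set $S$ and a vector $x$ indexed by some of the items, write $\mu(S)=\sum_{c\in S}\mu(c)$ and $\mu(x)=\sum_c x(c)\mu(c)$.

\begin{definition}[Mixed MNL]
A mixed MNL is a tuple $\mB=(\mA,\{w_m\}_{m=1}^M,\{\mu_m\}_{m=1}^M)$, where $w$ is a probability vector over latent contexts and $\mu_m\in(0,\infty)^{\mA}$. A customer who is offered the slate $S$ picks $a\in S$ with probability
\[
p(a\mid S)=\sum_{m=1}^M w_m\frac{\mu_m(a)}{\mu_m(S)}.
\]
\end{definition}
The learner knows $\mA$ and $M$. Since $w_m=0$ is allowed, an upper bound on the number of contexts is enough. In each \emph{query}, the learner chooses a slate and observes the pick of a new, independent customer.

\begin{definition}[$\epsilon$-Accurate Predictor]
A predictor is a procedure that takes a slate $S$ and an item $a\in S$ and returns a number $\hat p(a\mid S)$ without making queries. It is $\epsilon$-accurate if $|\hat p(a\mid S)-p(a\mid S)|\le\epsilon$ for all $a\in S\subseteq\mA$.
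\end{definition}

\subsection{Experimental Design}
Kwon et al.\ obtain core sets from the Kiefer--Wolfowitz theorem \cite{kiefer1960}. We use the closely related barycentric spanners, which have the advantage of being linearly independent.

\begin{theorem}[Awerbuch and Kleinberg \cite{awerbuch2008}]\label{thm:spanner}
Every compact $X\subset\R^d$ contains a basis of $\mathrm{span}(X)$ in which all points of $X$ have coordinates in $[-1,1]$. Given a linear optimization oracle for $X$, a basis in $X$ with coordinates in $[-2,2]$ can be found in polynomial time.
\end{theorem}

We call these bases a \emph{core set} and an \emph{approximate core set}. To \emph{peel} a finite indexed family of vectors, remove a core set, then a core set of what is left, and so on. The removed index sets are the \emph{layers}, and the rest is the \emph{remainder}. Each layer has at most $d$ elements, and it spans all later layers and the remainder with coefficients in $[-2,2]$. We call any sequence of disjoint index sets with these two properties a \emph{layering}. Peeling approximate core sets also gives a layering, and so does deleting some layers from a layering.

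\subsection{Sunflowers and Real Algebra}
We need two more classical results. The second is used only for the running time.

\begin{theorem}[Erd\H{o}s and Rado \cite{erdos1960}]\label{thm:sunflower}
Among more than $M!\,(t-1)^M$ distinct sets of size $M$, there are $t$ whose pairwise intersections are all equal.
\end{theorem}

\begin{theorem}[Renegar \cite{renegar1992}]\label{thm:renegar}
Let $\Phi$ be a Boolean formula of size $s$ in polynomial inequalities of degree at most $d$, where $d\ge2$, with $b$-bit integer coefficients. The sentence $\exists x\in\R^{n_1}\,\forall y\in\R^{n_2}\,\Phi(x,y)$ can be decided in time $\poly(b)\,(sd)^{O(n_1n_2)}$.
\end{theorem}

\paragraph{Additional notation.} We write $\E$ for the average over the context of $\mB$, omitting the index $m$, and $\E'$ for the same average in a second model $\mB'$. The symbol $\Gamma$ denotes a quantity that depends only on $M$, is at most $2^{\poly(M)}$, and may change between occurrences. Our parameters are
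\begin{equation}\label{eq:params}
\kappa=\Big\lceil 2^{(2M)^{c_0}}(A/\epsilon)^{1/(90M)}\Big\rceil,\qquad \rho=\kappa^{100M},\qquad \delta=\rho^{-13},\qquad K=8M\kappa,
\end{equation}
where $c_0$ is a large absolute constant. No $\Gamma$ depends on $c_0$. Since $(\log_2 8A)^{2M}\le\Gamma A^{1/(90M)}$, we may choose $c_0$ so that every $\Gamma$ below satisfies
\begin{equation}\label{eq:absorb}
\Gamma\,(\log_2 8A)^{2M}\le\kappa\le\kappa^M=\rho^{0.01}.
\end{equation}
Note also that $A/\epsilon\le\rho^{0.9}$ and $\rho\le2^{\poly(M)}(A/\epsilon)^{10/9}$.

\section{Sample Complexity of Learning Mixed MNLs}\label{sec:main}
We first show how single choices determine higher-order moments. We then use these moments to express all items through a few core sets, and finally design the large slates that must be measured. Proofs are in Appendix~\ref{app:proofs}.

\subsection{Repeated Choices from Disjoint Core Sets}
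A slate contains each item at most once, so we can probe a model only at $0/1$ combinations of items. If an item is spanned by many disjoint core sets, each of them can stand in for another copy of it. The next lemma makes this precise for polynomials.

\begin{lemma}\label{lem:peel}
Consider a layering of vectors $v_c\in\R^d$ with $D^2$ layers and remainder $W$. Let $P$ be a polynomial of degree at most $D$ such that $|P(\sum_{c\in T}v_c)|\le\xi$ for every set $T$ of at most $D$ indices from the layers. Then for every $\theta\in\mathbb C^W$,
\[
\Big|P\Big(\sum_{c\in W}\theta_cv_c\Big)\Big|\le(11d)^{D^2}e^{\|\theta\|_1}\,\xi .
\]
\end{lemma}

We apply this to the numerator of the difference between two mixed MNLs. Call a slate \emph{small} if it has at most $3M+2$ items, and let $L_0=8M^3(1300M+1)^{2M}$.

\begin{lemma}\label{lem:moments}
Let $\mB,\mB'$ be mixed MNLs with $M$ contexts on the same items, whose choice probabilities differ by at most $\delta$ on every small slate. Let $a\in S_0$ with $|S_0|\le2$. Consider a collection of disjoint sets of at most $M$ items each, all disjoint from $S_0$. Then all but $L_0$ of these sets $B$ satisfy
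\begin{equation}\label{eq:moments}
\left|(\E-\E')\left[\frac{\mu(a)\,\mu(\lambda_1)\cdots\mu(\lambda_r)}{(\mu(S_0)+\mu(x))^{r+1}}\right]\right|\le\delta_1:=\rho^{-12.9}
\end{equation}
for all $0\le r\le2M+1$, all $x\in[1,3]^B$ and all $\lambda_1,\dots,\lambda_r\in[-1,1]^B$.
\end{lemma}

To interpret \eqref{eq:moments}, take $x=\one$ and let each $\lambda_t$ indicate one item. The expectation is then the probability of a given sequence of picks when \emph{the same} customer is offered $S_0\cup B$ a total of $r+1$ times. These are the moments that an episode supplies in an LMAB.

\subsection{Dimensionality Reduction via Certified Core Sets}\label{subsec:reduction}
We build one predictor for each \emph{target} item $i$. Fix $i$ and rescale every context, in every model, so that $\mu_m(i)=1$. The function to be learned is
\[
g(S):=p(i\mid S\cup\{i\})=\sum_{m=1}^M\frac{w_m}{1+\mu_m(S)},\qquad S\subseteq\mA\setminus\{i\}.
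\]
We would like to write the vector $(\mu_m(j))_{m\le M}$ of each item $j$ as a known combination of a few core items. The data cannot confirm such a relation in a very rare context, or in one where $j$ vastly outweighs $i$. Neither case matters for $g$. We call a context \emph{significant} if $w_m\ge1/\rho$, and ask for the following.

\begin{definition}[Representation]\label{def:represent}
Let $B$ be a set of items with $1\le|B|\le M$, and let $\lambda\in[-1,1]^B$. The pair $(B,\lambda)$ \emph{represents} $j$ in a model if every significant context $m$ satisfies at least one of the following.
\begin{enumerate}
\item[(R1)] $\mu_m(c)\ge\rho$ for all $c\in B\cup\{j\}$.
\item[(R2)] $|\mu_m(j)-\mu_m(\lambda)|\le1/\rho$, and $\mu_m(c)\le K(\mu_m(c')+1/\rho)$ for all $c,c'\in B\cup\{j\}$.
\end{enumerate}
\end{definition}

Let $W$ be a set of items other than $i$ and $j$, and suppose we have estimated the choice probabilities on all small slates in $W\cup\{i,j\}$. An estimate is \emph{accurate} if its error is at most $\delta/2$. A model with $M$ contexts on $W\cup\{i,j\}$ is \emph{consistent} if it matches every estimate within $\delta/2$. A \emph{certificate} for $j$ is a pair $(B,\lambda)$, with $B\subseteq W$, that represents $j$ in every consistent model.

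When the estimates are accurate, the true model is consistent, so every certificate is correct. It remains to show that certificates usually exist. The following condition on the true model is used only in the analysis. Let $L=(3M+3)L_0+M+1$.

\begin{definition}[Deep Items]\label{def:deep}
A set $U\subseteq\mA\setminus\{i\}$ is \emph{homogeneous} if every context $m$ of the true model is of one of two kinds.
\begin{itemize}
\item \emph{Flat:} $\mu_m(c)\le\kappa\,\mu_m(c')$ for all $c,c'\in U$.
\item \emph{Spread:} the weights of any two distinct items of $U$ differ by a factor of at least $\rho^4$, and these weights are either all at most $1$ or all at least $\rho^4$.
\end{itemize}
An item $j\notin W$ is \emph{deep} for $W$ if there is a homogeneous $U\subseteq W\cup\{j\}$ such that $j$ lies in the remainder after some peeling of $L+1$ core sets from the vectors $(\mu_m(c))_{m\le M}$, $c\in U$.
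\end{definition}

\begin{lemma}\label{lem:deep}
There is an integer $N_0\le\Gamma$, depending only on $M$, such that every $V\subseteq\mA\setminus\{i\}$ has fewer than $N_0$ items $j$ that are not deep for $V\setminus\{j\}$.
\end{lemma}

\begin{proposition}\label{prop:certificate}
If $j$ is deep for $W$ and the estimates are accurate, then $j$ has a certificate.
\end{proposition}

Proposition~\ref{prop:certificate} plays the role of subspace estimation in \cite{kwon2022}, and it is the reason our exponents do not depend on $M$. A true linear relation makes a certain weighted square vanish. By Lemma~\ref{lem:moments}, that square has a small average in every consistent model, so it is small in each significant context. The accuracy suffers only a fixed root. Recovering the parameters from moments would instead cost a root of order $2M-1$ \cite{wu2020}.

\subsection{Large Slates: A Second Experimental Design}
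Certificates use only small slates. The rest of the algorithm cannot do the same.

\begin{proposition}\label{prop:lower}
Let $\epsilon<4^{-M}/(M(2M+1))$. Suppose that an adaptive algorithm queries only slates of at most $s$ items and, for every mixed MNL, returns an $\epsilon$-accurate predictor with probability at least $2/3$. Then it makes at least $\frac13\big(A/(2Ms)\big)^{2M-1}$ queries in the worst case.
\end{proposition}

Once the items have known coordinates, $g$ is approximately a rational function of degree $M$ in a few known features of the slate. Such a function can be extrapolated by linear programming.

\begin{lemma}\label{lem:predict}
Let $x_0,x_1,\dots,x_n$ be points such that $|F(x_0)|\le\Lambda\max_{k\ge1}|F(x_k)|$ for every polynomial $F$ of degree at most $2M$. Given numbers $\hat g_k$ and $\Theta,\xi>0$, consider the following linear constraints on polynomials $P,Q$ of degree at most $M$:
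\begin{equation}\label{eq:lp}
Q(x_0)=1,\qquad 0\le Q(x_k)\le\Theta,\qquad |P(x_k)-\hat g_kQ(x_k)|\le\xi\,Q(x_k)\qquad(1\le k\le n).
\end{equation}
\begin{enumerate}
\item The values $P(x_0)$ of any two solutions differ by at most $2\Lambda\Theta^2\xi$.
\item If $x_0=\one\in\R^q$ and the $x_k$ are the $0/1$ vectors with at most $2M$ ones, then one may take $\Lambda=(2q+1)^{2M}$.
\end{enumerate}
\end{lemma}

We therefore need a few slates whose features control all polynomials of degree $2M$. To keep $\Theta$ small, these slates must not be much larger than the slate being predicted.

\begin{lemma}\label{lem:slates}
Let $G$ be a set of items with rational features $\lambda_j$ of dimension at most $M$, and write $\lambda_T=\sum_{j\in T}\lambda_j$. For every integer $s\ge1$ there is a family $\mD(G,s)$ of at most $\Gamma$ nonempty subsets of $G$, each of size at most $\Gamma s$, such that
\[
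|F(\lambda_S)|\le\Gamma\max_{T\in\mD(G,s)}|F(\lambda_T)|
\]
for every $S\subseteq G$ with $1\le|S|\le s$ and every polynomial $F$ of degree at most $2M$. The family can be computed in time $\Gamma$ times a polynomial in the input length.
\end{lemma}

\subsection{Main Result}
Algorithm~\ref{alg:main} describes one run for one target. It has three steps. Each estimate uses $O(\delta^{-2}\log(\Gamma A))$ fresh queries.

\textbf{Step 1: Grouping the items.} We keep a pool, initially $\mA\setminus\{i\}$, and run $\lceil\log_28A\rceil$ rounds. Each round removes a uniformly random set $W$ of $2N_0$ items from the pool, or the whole pool if it is smaller. Every $j\in W$ becomes a group by itself, with core $\{j\}$ and feature $\lambda_j=1$. For each $j$ still in the pool, we estimate the small slates in $W\cup\{i,j\}$ and look for a certificate $(B,\lambda)$. If there is one, $j$ leaves the pool and joins the group of items certified with core $B$. Its feature $\lambda_j$ is a rational vector within $\rho^{-3}$ of $\lambda$ in each coordinate.

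\begin{lemma}\label{lem:groups}
With probability at least $3/4$, all estimates in the run are accurate and Step 1 partitions $\mA\setminus\{i\}$ into $q\le\Gamma\log_28A$ groups. In that case, every significant context $m$ and every group $G$ satisfy at least one of the following.
\begin{enumerate}
\item[(G1)] $1+\mu_m(j)\ge\rho/K$ for all $j\in G$.
\item[(G2)] $|\mu_m(j)-\mu_m(\lambda_j)|\le2/\rho$ and $\mu_m(j)\le K^2(\mu_m(j')+2/\rho)$ for all $j,j'\in G$.
\end{enumerate}
\end{lemma}

\textbf{Step 2: Measuring core slates.} We compute $\mD(G,s)$ for every group $G$ and every power of two $s\le2A$. We then estimate $g(T)$ for every union $T$ of at most $2M$ of the resulting sets, taken from distinct groups.

\textbf{Step 3: Predicting.} Set $\hat g(\emptyset)=1$. Suppose first that $S$ meets exactly the groups $G_1,\dots,G_r$, where $1\le r\le2M$. Let $s_t$ be the least power of two that is at least $|S\cap G_t|$, and define
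\[
\mD_S=\{T_1\cup\dots\cup T_r:\ T_t\in\mD(G_t,s_t)\},\qquad x(T)=(\lambda_{T\cap G_1},\dots,\lambda_{T\cap G_r}).
\]
We solve \eqref{eq:lp} with $x_0=x(S)$, the points $x(T)$ for $T\in\mD_S$, the estimates from Step 2, and
\[
\Theta=\kappa^{2M+1},\qquad \xi=\xi_0:=\kappa^2A/\rho .
\]
We let $\hat g(S)=P(x_0)$.

For an arbitrary $S$ and $J\subseteq[q]$, let $S_J$ be the part of $S$ in the groups indexed by $J$. We solve \eqref{eq:lp} again, with $x_0=\one\in\R^q$, the indicator vectors of the sets $J$ of size at most $2M$, the values $\hat g(S_J)$, and
\[
\Theta=1,\qquad \xi=\xi_1:=\kappa^{4M+5}A/\rho .
\]
The run predicts $P(x_0)$. It predicts $0$ if the pool was not emptied or if a program is infeasible.

\begin{algorithm}[t]
\caption{One run for the target item $i$}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} items $\mA$, target $i$, number of contexts $M$, accuracy $\epsilon$.
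\State \emph{// Step 1: Group the items.} Initialize the pool to $\mA\setminus\{i\}$.
\For{$\lceil\log_28A\rceil$ rounds}
\State Move a random set $W$ of up to $2N_0$ items from the pool into singleton groups.
\State For each $j$ in the pool, estimate the small slates in $W\cup\{i,j\}$.
\State Move each $j$ that has a certificate $(B,\lambda)$ to the group of $B$.
\EndFor
\State \emph{// Step 2: Measure core slates.} Estimate $g$ on unions of at most $2M$ sets from Lemma~\ref{lem:slates}.
\State \emph{// Step 3: Predict.} \textbf{Output} the predictor defined by the two uses of \eqref{eq:lp}.
\end{algorithmic}
\end{algorithm}

The full learner makes $O(\log(A/\eta))$ independent runs for each target and predicts their median. Together, the preceding results give our main theorem.

\begin{theorem}\label{thm:main}
Let $\epsilon,\eta\in(0,1)$. For every mixed MNL with $M$ contexts on $A$ items, the learner returns an $\epsilon$-accurate predictor with probability at least $1-\eta$. It makes at most
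\[
2^{\poly(M)}\,(A/\epsilon)^{31}\log(2/\eta)
\]
queries, on at most $2^{\poly(M)}A^2\log(A)\log(A/\eta)$ distinct slates. Learning takes time $2^{2^{\poly(M)}}\poly(A,1/\epsilon,\log(1/\eta))$, and each prediction takes time $2^{\poly(M)}\poly(A,\log(1/\epsilon),\log(1/\eta))$. All polynomials have absolute constant degree.
\end{theorem}

\begin{remark}[Total Variation and Assortment Optimization]
Running the learner with accuracy $\epsilon/A$ gives $\ell_1$ error at most $\epsilon$ on every slate. Hence, for any item revenues in $[0,1]$ and any family of feasible slates, a slate that maximizes predicted revenue is $2\epsilon$-optimal. We have not tried to optimize the exponent $31$.
\end{remark}

\section{Implementation}\label{sec:implementation}
We now verify the running times in Theorem~\ref{thm:main}. The only non-convex step is the search for a certificate, and it involves at most $2N_0+2$ items regardless of $A$.

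\paragraph{Finding Certificates} Fix $j$, $W$ and one of the at most $\Gamma$ candidate sets $B$. The existence of a certificate with $\lambda$ in a given box is a sentence of the form in Theorem~\ref{thm:renegar}. The existential variables are $\lambda$, and the universal variables are the parameters of a model on $W\cup\{i,j\}$. After clearing the positive denominators, the sentence has at most $\Gamma$ variables, size at most $\Gamma$, degree at most $M+1$, and coefficients with $O(\log\rho)$ bits. It can therefore be decided in time $2^{\Gamma}\poly(\log\rho)$. Bisecting the box $O(M\log\rho)$ times gives a dyadic vector $\lambda_j$ within $\rho^{-3}$ of a valid $\lambda$.

\paragraph{Designs and Predictions} Lemma~\ref{lem:slates} bounds the cost of the designs. A prediction from one run solves at most $\Gamma(\log_28A)^{2M}$ linear programs. Each has at most $\Gamma(\log_28A)^{2M}$ variables and constraints, and coefficients with $\poly(M)\log\rho$ bits. Since $(\log_28A)^{2M}\le\Gamma A$, the stated bounds follow.

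\section{Conclusion and Future Work}
We showed that arbitrary mixtures of $M$ multinomial logits can be learned on all slates with query and time complexity $f(M)\poly(A,1/\epsilon)$. Core sets thus remain useful when each latent context is observed only once. Several questions remain.

\paragraph{Dependence on $M$} We do not know whether $\poly(M,A,1/\epsilon)$ queries suffice. Our exponential factors come from clearing $2M$ denominators and from sorting items by their scales in all contexts.

\paragraph{Sharp Rates} A single MNL needs only $O(A\log A/\epsilon^2)$ queries \cite{cgk2026}. It would be interesting to match this rate for mixtures, up to a factor depending on $M$.

\paragraph{Proper Learning} Our output is a predictor. Any mixture that agrees with it within $\epsilon$ is $2\epsilon$-accurate, so outputting a mixture needs no further queries. We do not know how to find one in time $f(M)\poly(A,1/\epsilon)$.

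\begin{thebibliography}{99}\small
\bibitem{allman2009} E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Annals of Statistics}, 37, 2009.
\bibitem{awerbuch2008} B.~Awerbuch and R.~Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 74, 2008.
\bibitem{beck1981} J.~Beck and T.~Fiala. ``Integer-making'' theorems. \emph{Discrete Applied Mathematics}, 3, 1981.
\bibitem{chen2019} S.~Chen and A.~Moitra. Beyond the low-degree algorithm: mixtures of subcubes and their applications. In \emph{STOC}, 2019.
\bibitem{cgk2026} F.~Chierichetti, M.~Giacchini, R.~Kumar, S.~Lattanzi, A.~Panconesi, E.~Tani, and A.~Tomkins. Learning multinomial logits in $O(n\log n)$ time. arXiv:2601.04423, 2026.
\bibitem{cgk2024} F.~Chierichetti, M.~Giacchini, R.~Kumar, A.~Panconesi, and A.~Tomkins. Tight bounds for learning RUMs from small slates. In \emph{NeurIPS}, 2024.
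\bibitem{ckt2018} F.~Chierichetti, R.~Kumar, and A.~Tomkins. Learning a mixture of two multinomial logits. In \emph{ICML}, 2018.
\bibitem{clarkson1995} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{Journal of the ACM}, 42, 1995.
\bibitem{erdos1960} P.~Erd\H{o}s and R.~Rado. Intersection theorems for systems of sets. \emph{Journal of the London Mathematical Society}, 35, 1960.
\bibitem{kallus2016} N.~Kallus and M.~Udell. Revealed preference at scale: learning personalized preferences from assortment choices. In \emph{EC}, 2016.
\bibitem{kiefer1960} J.~Kiefer and J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 12, 1960.
\bibitem{kwon2022} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.
\bibitem{mcfadden2000} D.~McFadden and K.~Train. Mixed MNL models for discrete response. \emph{Journal of Applied Econometrics}, 15, 2000.
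\bibitem{oh2014} S.~Oh and D.~Shah. Learning mixed multinomial logit model from ordinal data. In \emph{NIPS}, 2014.
\bibitem{renegar1992} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{Journal of Symbolic Computation}, 13, 1992.
\bibitem{tang2020} W.~Tang. Learning an arbitrary mixture of two multinomial logits. arXiv:2007.00204, 2020.
\bibitem{wu2020} Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Annals of Statistics}, 48, 2020.
\bibitem{zhao2016} Z.~Zhao, P.~Piech, and L.~Xia. Learning mixtures of Plackett--Luce models. In \emph{ICML}, 2016.
\end{thebibliography}

\appendix
\section{Proofs for Section \ref{sec:main}}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:peel}}
Write $P(v)=\sum_{r=0}^DF_r(v,\dots,v)/r!$, where $F_r$ is the symmetric $r$-linear form of derivatives at $0$. Taking $T=\emptyset$ gives $|F_0|\le\xi$. Let $W_t$ consist of the remainder and all layers after the first $tD$. Put $\gamma_r=(11d)^{D(D-r+1)}$. We prove by downward induction on $r=D,\dots,1$ that
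\begin{equation}\label{eq:forms}
|F_r(v_{c_1},\dots,v_{c_r})|\le\gamma_r\xi\qquad\text{for all }c_1,\dots,c_r\in W_{D-r+1},\text{ with repetitions allowed.}
\end{equation}
Assume this for all degrees above $r$. For $t=1,\dots,r$, pick any index $b_t$ in layer $(D-r)D+t$. These indices are distinct and lie in $W_{D-r}$, where the induction hypothesis bounds all higher forms by $\gamma_{r+1}\xi$. Let $P_{\le r}$ be the part of $P$ of degree at most $r$. For every $I\subseteq[r]$,
\[
\Big|P_{\le r}\Big(\sum_{t\in I}v_{b_t}\Big)\Big|\le\xi+\gamma_{r+1}\xi\sum_{r'>r}\frac{D^{r'}}{r'!}\le e^D\gamma_{r+1}\xi .
\]
The polarization identity then gives
\[
|F_r(v_{b_1},\dots,v_{b_r})|=\Big|\sum_{I\subseteq[r]}(-1)^{r-|I|}P_{\le r}\Big(\sum_{t\in I}v_{b_t}\Big)\Big|\le(2e)^D\gamma_{r+1}\xi .
\]
Now take $c_1,\dots,c_r\in W_{D-r+1}$ and expand $v_{c_t}$ in layer $(D-r)D+t$. Each expansion has coefficients of $\ell_1$ norm at most $2d$. By multilinearity, $|F_r(v_{c_1},\dots,v_{c_r})|\le(4ed)^D\gamma_{r+1}\xi\le\gamma_r\xi$, which proves \eqref{eq:forms}. Since $W\subseteq W_t$ for all $t$, we conclude that $|P(\sum_c\theta_cv_c)|\le\gamma_1\xi\sum_r\|\theta\|_1^r/r!$. \qed

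\subsection{Proof of Lemma \ref{lem:moments}}
Let $m$ range over the $2M$ contexts of both models. Put $\nu_m=\mu_m/\mu_m(S_0)$ and $\alpha_m=\pm w_m\nu_m(a)$, with the plus sign for $\mB$ and the minus sign for $\mB'$. Then $\sum_m|\alpha_m|\le2$. For $S$ disjoint from $S_0$, the two probabilities of picking $a$ from $S_0\cup S$ differ by $\sum_m\alpha_m/(1+\nu_m(S))$. The quantity to be bounded is
\begin{equation}\label{eq:target}
\sum_m\frac{\alpha_m\,\nu_m(\lambda_1)\cdots\nu_m(\lambda_r)}{(1+\nu_m(x))^{r+1}} .
\end{equation}

\paragraph{Discarding exceptional sets.} Color each set $B$ of the collection by the vector
\[
\Big(\big\lfloor\log_\kappa\min\{1+\nu_m(B),\,1/\delta\}\big\rfloor\Big)_m\in\{0,\dots,1300M\}^{2M}.
\]
Fix a color, and let $\mL$ be the contexts whose entry is below $1300M$. Every set $B$ of this color has $1+\nu_m(B)\ge1/\delta$ for $m\notin\mL$. For each item $c$ in a set of this color, define $v_c\in\R^{2M}$ by $v_c(m)=\nu_m(c)$ for $m\in\mL$ and $v_c(m)=0$ otherwise. Peel $4M^2$ core sets from these vectors, and discard the at most $8M^3$ sets that meet a layer. Over all colors, at most $L_0$ sets are discarded. Let $B$ be a surviving set of the fixed color. All its items lie in the remainder.

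\paragraph{Clearing denominators.} Define polynomials of degree at most $2M$ by
\[
Q(v)=\prod_{m\in\mL}\frac{1+\nu_m(B)+v(m)}{1+\nu_m(B)},\qquad
P(v)=Q(v)\sum_{m\in\mL}\frac{\alpha_m}{1+\nu_m(B)+v(m)} .
\]
Let $T$ consist of at most $2M$ items from the layers, and let $v=\sum_{c\in T}v_c$. The slate $S_0\cup B\cup T$ is small, and contexts outside $\mL$ contribute at most $2\delta$ to the difference on it. Hence $|P(v)/Q(v)|\le3\delta$. Each $c\in T$ comes from a set with the same color as $B$, so $\nu_m(c)\le\kappa(1+\nu_m(B))$ for $m\in\mL$. Thus $Q(v)\le(1+2M\kappa)^{2M}$ and $|P(v)|\le\Gamma\kappa^{2M}\delta$. Lemma~\ref{lem:peel} with $d=D=2M$ gives
\[
\Big|P\Big(\sum_{c\in B}\theta_cv_c\Big)\Big|\le\Gamma\kappa^{2M}\delta\qquad\text{for all }\theta\in\mathbb C^B\text{ with }\|\theta\|_\infty\le3 .
\]

\paragraph{Differentiating.} Take $\theta=x-\one+\sum_{t=1}^r\zeta_t\lambda_t$ with complex $|\zeta_t|\le1/(2r)$. Then $\|\theta\|_\infty\le3$ and $\mathrm{Re}\,\theta_c\ge-1/2$, so each factor of $Q$ has real part at least $1/2$. Consequently
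\[
\Big|\sum_{m\in\mL}\frac{\alpha_m}{1+\nu_m(x)+\sum_t\zeta_t\nu_m(\lambda_t)}\Big|\le\Gamma\kappa^{2M}\delta
\]
on this polydisc. The coefficient of $\zeta_1\cdots\zeta_r$ in this function is $(-1)^rr!$ times the part of \eqref{eq:target} with $m\in\mL$. Cauchy's estimate bounds that part by $\Gamma\kappa^{2M}\delta$; for $r=0$ the last display does so directly. The other contexts contribute at most $2\delta$, because $|\nu_m(\lambda_t)|\le\nu_m(B)\le\nu_m(x)$. By \eqref{eq:absorb}, the total is at most $\rho^{-12.9}$. \qed

\subsection{Proof of Lemma \ref{lem:deep}}
Let $h=400M$, so that $\kappa^h=\rho^4$. Set $t=M(L+1)+1$ and $N_0=(3h+3)^MM!\,t^{M+1}$. An item that is deep for a set is also deep for any larger set. It therefore suffices to show that among any $N_0$ items, one is deep for the others.

Call $\lfloor\log_\kappa\mu_m(c)\rfloor$ the \emph{level} of $c$ in context $m$. Color each item by recording, for every $m$, its level modulo $h+1$ and whether that level is negative, in $[0,h-1]$, or at least $h$. Some color has at least $M!\,t^{M+1}$ items. Within this color, associate with each item the $M$-element set of its pairs (context, level). Either one set occurs $t$ times, or there are more than $M!\,t^M$ distinct sets and Theorem~\ref{thm:sunflower} applies. In both cases we obtain a set $U$ of $t$ items whose levels, in each context, are all equal or all distinct.

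Equal levels make the context flat. Distinct levels differ by at least $h+1$, so the weights differ by a factor of at least $\rho^4$. Such levels cannot all lie in $[0,h-1]$, so they are all negative or all at least $h$, and the context is spread. Thus $U$ is homogeneous. Peeling $L+1$ core sets removes at most $t-1$ items, and any item left over is deep. \qed

\subsection{Proof of Proposition \ref{prop:certificate}}
Let $\tau=1/(4M\kappa)=2/K$. We use the following consequence of moment matching twice.

\begin{lemma}\label{lem:support}
Let $\alpha_m,\alpha'_m\ge0$ and $t_m,t'_m\in[-1,1]$ for $m\in[M]$. Suppose that
\[
\Big|\sum_m\alpha_mt_m^r-\sum_m\alpha'_m(t'_m)^r\Big|\le M\rho^{-4}\quad(0\le r\le2M),\qquad \sum_{m:\,t_m<2\tau}\alpha_m\le M\rho^{-4}.
\]
Then $t'_m>\tau$ whenever $\alpha'_m>\rho^{-3.9}$.
\end{lemma}
\begin{proof}
Let $F(t)=\prod_{m:\,t_m\ge2\tau}(t-t_m)^2$. Its coefficients have $\ell_1$ norm at most $4^M$, so $0\le F\le4^M$ on $[-1,1]$. The hypotheses give $\sum_m\alpha'_mF(t'_m)\le2\cdot4^MM\rho^{-4}$. If $t'_m\le\tau$, then $F(t'_m)\ge\tau^{2M}$, and so $\alpha'_m\le\Gamma\kappa^{2M}\rho^{-4}\le\rho^{-3.9}$.
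\end{proof}

Let $U$ and the layers $B_1,\dots,B_{L+1}$ witness that $j$ is deep. Put $B=B_{L+1}$, and let $\lambda\in[-1,1]^B$ be the coordinates of $j$ in this core set. This pair depends only on the true model $\mB$. Fix any consistent model $\mB'$. We show that $(B,\lambda)$ represents $j$ in $\mB'$. Both models are within $\delta/2$ of the estimates, so Lemma~\ref{lem:moments} applies to them on $W\cup\{i,j\}$.

\paragraph{Choosing a layer.} For each context $m$ of $\mB'$, choose an item $e_m\in U$ with $\mu'_m(e_m)\in[\rho^{-1.1},\rho^{1.1}]$, if there is one. From $B_1,\dots,B_L$, drop the at most $M$ layers that contain some $e_m$. Apply Lemma~\ref{lem:moments} to the other layers with each of the following pairs $(S_0,a)$:
\[
(\{i\},i),\qquad(\{c\},c)\text{ and }(\{i,c\},i)\text{ for }c\in B\cup\{j\},\qquad(\{e_m\},e_m).
\]
There are at most $3M+3$ pairs. By the choice of $L$, some remaining layer $B_l$ satisfies \eqref{eq:moments} for all of them.

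For $c\in B\cup\{j\}$, let $\beta_c\in[-1,1]^{B_l}$ be the coordinates of $c$ in $B_l$ in the true model. In any context of either model, define
\[
y=\mu(B_l),\qquad z_c=\mu(c),\qquad \ell_c=\mu(\beta_c),\qquad \Delta_c=\ell_c-z_c .
\]
We always have $|\ell_c|\le y$, and $\Delta_c=0$ in every true context. We prove four claims, each for every significant context of $\mB'$ and every $c\in B\cup\{j\}$. We omit the subscript $c$.

\paragraph{Claim 1: $z\le2y$.} We have
\[
\frac{z\Delta^2}{(z+y)^3}=\frac z{z+y}\Big(\frac\ell{z+y}+\frac y{z+y}-1\Big)^2 .
\]
Expanding the square gives nine terms of the form \eqref{eq:moments}, with $S_0=\{c\}$ and $x=\one$. The left side vanishes in the true model, so
\begin{equation}\label{eq:square}
\E'\Big[\frac{z\Delta^2}{(z+y)^3}\Big]\le9\delta_1 .
\end{equation}
If $z>2y$, then $z/(z+y)\ge2/3$ and $|\Delta|\ge z-y\ge(z+y)/3$, so the integrand is at least $2/27$. The contexts of $\mB'$ with $z>2y$ therefore have total mixing weight at most $122\delta_1<1/\rho$.

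\paragraph{Claim 2: $\Delta^2\le\rho^{-5.4}(1+y)^3$.} Inequality \eqref{eq:square} says little when $z$ is much smaller than $y$, so we bring in the target. Let
\[
X=1+z+2y,\qquad Y=1+\ell+2y,\qquad \Psi=\frac\ell{X^2}-\frac\ell{Y^2}.
\]
The first term of $\Psi$ has the form \eqref{eq:moments} with $S_0=\{i,c\}$ and $x=2\cdot\one$. The second has that form with $S_0=\{i\}$ and $x=2\cdot\one+\beta_c$. Since $\Psi=0$ in the true model, $|\E'\Psi|\le2\delta_1$. Also $|\Psi|\le1$, because $X,Y\ge1+y$.

Let $\chi$ be the indicator of $z\le2y$. By the proof of Claim 1, $\E'[\chi\Psi]\le124\delta_1$. Since $Y-X=\Delta$ and $\ell=\Delta+z$,
\[
\Psi=\omega\,(\Delta^2+z\Delta),\qquad\text{where }\ \omega=\frac1{XY^2}+\frac1{X^2Y}.
\]
When $\chi=1$, both $X$ and $Y$ lie in $[1+y,\,4(1+y)]$, and $z+y\le3y$. Hence
\[
\frac1{32(1+y)^3}\le\omega\le\frac{18}{(z+y)^2},\qquad\text{and so}\qquad \omega z|\Delta|\le18\sqrt{\frac{z\Delta^2}{(z+y)^3}} .
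\]
By \eqref{eq:square} and Jensen's inequality, $\E'[\chi\,\omega z|\Delta|]\le54\sqrt{\delta_1}$. It follows that
\[
\E'\Big[\frac{\chi\,\Delta^2}{(1+y)^3}\Big]\le32\big(124\delta_1+54\sqrt{\delta_1}\big)\le\rho^{-6.4}.
\]
A significant context has $\chi=1$ and mixing weight at least $1/\rho$, which gives the claim.

\paragraph{Claim 3: if $z<\rho$, then $1+y\le\rho^{1.1}$.} In each context of both models, with $w$ its mixing weight, put
\[
\alpha=\frac w{1+z},\qquad t=\frac{1+z}{1+z+y}.
\]
We check the hypotheses of Lemma~\ref{lem:support}. The sum $\sum\alpha$ is the probability of picking $i$ from $\{i,c\}$, so it agrees between the models within $\delta$. For $1\le r\le2M$,
\[
\alpha t^r=\frac w{1+z+y}\Big(1-\frac y{1+z+y}\Big)^{r-1},
\]
so \eqref{eq:moments} with $S_0=\{i,c\}$ and $x=\one$ gives agreement within $4^M\delta_1\le M\rho^{-4}$.

Now consider a true context. If it is flat, then $y\le M\kappa z$. If it is spread with weights at most $1$, then $y\le M$. In both cases $t\ge1/(1+M\kappa)\ge2\tau$. In the remaining case $z\ge\rho^4$, so $\alpha\le w\rho^{-4}$. Thus Lemma~\ref{lem:support} applies. A significant context of $\mB'$ with $z<\rho$ has $\alpha\ge\rho^{-2}/2$, and hence $t>\tau$. This gives $1+y\le(1+z)/\tau\le8M\kappa\rho\le\rho^{1.1}$.

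\paragraph{Claim 4: if $1/\rho\le y\le\rho^{1.1}$, then $\ell\ge\tau y$.} Let $m_0$ be the context of $\mB'$ in question. The heaviest item of $B_l$ has weight in $[y/M,y]$ in this context, so $e=e_{m_0}$ exists. In each context of both models, put $u=\mu(e)$ and
\[
\alpha=\frac{w\,uy}{(u+y)^2},\qquad t=\frac\ell{u+y}\in[-1,1].
\]
For $0\le r\le2M$, the sums $\sum\alpha t^r$ agree within $\delta_1$, by \eqref{eq:moments} with $S_0=\{e\}$ and $x=\one$. In a flat true context, $t=z/(u+y)\ge1/((M+1)\kappa)\ge2\tau$. In a spread true context, recall that $e\notin B_l$. If $e$ outweighs every item of $B_l$, then $y/u\le M\rho^{-4}$, and otherwise $u/y\le\rho^{-4}$. Either way $\alpha\le wM\rho^{-4}$. Thus Lemma~\ref{lem:support} applies again.

In context $m_0$ of $\mB'$, both $u$ and $y$ lie in $[\rho^{-1.1},\rho^{1.1}]$, so $\alpha\ge\rho^{-3.2}/4$. Hence $t>\tau$, and $\ell\ge\tau y$.

\paragraph{Conclusion.} Consider a significant context of $\mB'$ in which (R1) fails, so that $z_c<\rho$ for some $c\in B\cup\{j\}$. Claim 3 gives $1+y\le\rho^{1.1}$. Claim 2 then gives $|\Delta_c|\le\rho^{-1.05}$ for \emph{every} $c\in B\cup\{j\}$.

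The true vectors of $B_l$ are linearly independent, so uniqueness of coordinates gives $\beta_j=\sum_{c\in B}\lambda(c)\beta_c$. Therefore, in our context of $\mB'$,
\[
|\mu(j)-\mu(\lambda)|=\Big|\Delta_j-\sum_{c\in B}\lambda(c)\Delta_c\Big|\le(M+1)\rho^{-1.05}\le1/\rho .
\]
Finally, let $c,c'\in B\cup\{j\}$. If $y<1/\rho$, then Claim 1 gives $z_c\le2/\rho\le K/\rho$. Otherwise Claims 1 and 4 give
\[
z_c\le2y\le K\ell_{c'}\le K(z_{c'}+1/\rho).
\]
So (R2) holds. \qed

\subsection{Proof of Proposition \ref{prop:lower}}
For $l=0,\dots,2M-1$, let context $l$ give weight $1$ to a fixed item $i$ and weight $(l+1)/(A-1)$ to every other item. Give it mixing weight $2^{2-2M}\binom{2M-1}l$. The even contexts form one mixed MNL, and the odd contexts form another.

Both models choose uniformly from a slate without $i$. On a slate with $i$ and $\theta(A-1)$ other items, both treat those other items symmetrically. The total variation distance between their picks is therefore
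\[
2^{2-2M}\sum_{l=0}^{2M-1}\binom{2M-1}l\frac{(-1)^l}{1+(l+1)\theta}=\frac{2^{2-2M}(2M-1)!\,\theta^{2M-1}}{\prod_{l=1}^{2M}(1+l\theta)} .
\]
On the full slate, $\theta=1$ and the probabilities of picking $i$ differ by $2\cdot4^{-M}/(M(2M+1))>2\epsilon$. No predictor is accurate for both models, so the laws of the algorithm's output must be at distance at least $1/3$. On a slate of at most $s$ items we have $\theta\le s/A$, and the distance is at most $(2Ms/A)^{2M-1}$. Coupling the two executions query by query gives the bound. \qed

\subsection{Proof of Lemma \ref{lem:predict}}
Let $(P,Q)$ and $(P',Q')$ be two solutions. The polynomial $F=PQ'-P'Q$ has degree at most $2M$. At each $x_k$ with $k\ge1$,
\[
|F|=|(P-\hat g_kQ)Q'-(P'-\hat g_kQ')Q|\le2\xi\Theta^2 .
\]
Since $F(x_0)=P(x_0)-P'(x_0)$, part 1 follows.

For part 2, a polynomial $F$ of degree at most $2M$ agrees on $\{0,1\}^q$ with a multilinear polynomial of degree at most $2M$. Its coefficient on $J$ is $\sum_{I\subseteq J}(-1)^{|J|-|I|}F(\one_I)$. Summing these coefficients gives
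\[
|F(\one)|\le\sum_{r\le2M}\binom qr2^r\max_{|I|\le2M}|F(\one_I)|\le(2q+1)^{2M}\max_{|I|\le2M}|F(\one_I)| . \tag*{\qed}
\]

\subsection{Proof of Lemma \ref{lem:slates}}
Let $D=2M$. If $|G|\le D$, take all nonempty subsets of $G$. Assume from now on that $|G|>D$.

\paragraph{Construction.} Peel $D^2+D$ approximate core sets from the features. Let $C$ be the union of the layers and $G'$ the remainder, so that $|C|\le M(D^2+D)$. For $x\in\R^{G'}$, write $\lambda_x=\sum_jx_j\lambda_j$. Let $\mathcal P=\{x\in[0,1]^{G'}:\sum_jx_j\le s\}$. By Theorem~\ref{thm:spanner}, we can find $x^1,\dots,x^M\in\mathcal P$, padded with zeros if necessary, such that the $\lambda_{x^r}$ span $\{\lambda_x:x\in\mathcal P\}$ with coefficients in $[-2,2]$. Since $\mathcal P$ is convex and contains $0$, it contains the grid
\[
\mathcal X=\Big\{\frac1{MD}\sum_{r=1}^Mn_rx^r:\ n\in\{0,\dots,D\}^M\Big\}.
\]
For each $x\in\mathcal X$, compute a vertex $\bar x$ of the polytope
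\[
\Big\{x'\in[0,1]^{G'}:\ \lambda_{x'}=\lambda_x,\ \textstyle\sum_jx'_j=\sum_jx_j\Big\}.
\]
It has at most $M+1$ fractional coordinates. Let $T_x=\{j:\bar x_j=1\}$, so that $|T_x|\le s$.

The family $\mD(G,s)$ consists of all nonempty sets $T_x\cup T$ with $x\in\mathcal X$ and $T\subseteq C$, together with all nonempty subsets of one fixed set of $D+1$ items of $G$. The bounds on its cardinality, the set sizes and the running time follow from the construction.

\paragraph{Analysis.} Let $\xi=\max_{T\in\mD(G,s)}|F(\lambda_T)|$. Differences of order $D+1$ annihilate $F$, so the fixed set of $D+1$ items gives $|F(0)|\le2^{D+1}\xi$. Hence $|F(\lambda_{T_x\cup T})|\le\Gamma\xi$ for all $x\in\mathcal X$ and $T\subseteq C$, even when the union is empty.

Fix $T_0\subseteq C$ with $|T_0|\le D$. At least $D^2$ layers avoid $T_0$. Apply Lemma~\ref{lem:peel} to $D^2$ of them, with remainder $G'$ and the polynomial $v\mapsto F(\lambda_{T_x}+\lambda_{T_0}+v)$. Taking $\theta$ to be the fractional part of $\bar x$ gives
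\[
|F(\lambda_x+\lambda_{T_0})|\le\Gamma\xi\qquad\text{for all }x\in\mathcal X .
\]
Thus the polynomial $\sigma\mapsto F(\sum_r\sigma_r\lambda_{x^r}+\lambda_{T_0})$ is bounded by $\Gamma\xi$ on a product grid with $D+1$ points per coordinate and spacing $1/(MD)$. By Lagrange interpolation in each coordinate, it is bounded by $\Gamma\xi$ on $[-2,2]^M$. The indicator of $S\cap G'$ lies in $\mathcal P$, so
\[
|F(\lambda_{S\cap G'}+\lambda_{T_0})|\le\Gamma\xi .
\]
This holds for every $T_0\subseteq S\cap C$ of size at most $2M$. Part 2 of Lemma~\ref{lem:predict}, with one variable for each item of $S\cap C$, now gives $|F(\lambda_S)|\le\Gamma\xi$. \qed

\subsection{Proof of Lemma \ref{lem:groups}}
Each round creates at most $2N_0+(2N_0+1)^M$ groups, so $q\le\Gamma\log_28A$. Step 1 makes at most $\Gamma A\log_28A$ estimates, and Step 2 makes at most $\Gamma(\log_28A)^{4M}\le\Gamma A$. By Hoeffding's inequality and a union bound, all are accurate with probability at least $7/8$.

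Condition on the history before a round whose pool has more than $2N_0$ items. Draw $W$, and then draw a uniformly random item $j$ from the rest of the pool. Given $V=W\cup\{j\}$, the item $j$ is uniform in $V$. By Lemma~\ref{lem:deep}, it fails to be deep for $W$ with probability at most $N_0/(2N_0+1)\le1/2$. By Proposition~\ref{prop:certificate}, every deep item leaves the pool if the estimates are accurate. A pool of at most $2N_0$ items is emptied at once.

Let $Z_t$ be the size of the pool after round $t$ if all estimates so far are accurate, and $0$ otherwise. We have shown that the expectation of $Z_t$ at least halves in each round. After the last round it is at most $1/8$. By Markov's inequality and a union bound, with probability at least $3/4$ all estimates are accurate and the pool is empty.

On this event every certificate is correct in the true model. The groups formed from sampled items satisfy (G2) trivially. Consider a group $G$ certified with core $B$, and a significant context $m$. Suppose first that $\mu_m(c)\ge\rho$ for all $c\in B$. For each $j\in G$, either (R1) or (R2) implies $\mu_m(j)\ge\rho/K-1/\rho$, so (G1) holds.

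Otherwise $\mu_m(c)<\rho$ for some $c\in B$, and (R2) holds for every $j\in G$. Then $\mu_m(B)\le MK(\rho+1)\le\rho^2$, so replacing $\lambda$ by $\lambda_j$ changes $\mu_m(\lambda)$ by at most $1/\rho$. Moreover, for $j,j'\in G$,
\[
\mu_m(j)\le K(\mu_m(c)+1/\rho)\le K^2(\mu_m(j')+2/\rho).
\]
This is (G2). \qed

\subsection{Proof of Theorem \ref{thm:main}}
Consider a run in which the event of Lemma~\ref{lem:groups} holds. We show that it predicts $g(S)$ within $\epsilon$ for every $S\subseteq\mA\setminus\{i\}$.

\paragraph{Case I: $S$ meets at most $2M$ groups.} The value $\hat g(\emptyset)=1$ is exact, so let $S$ meet exactly $G_1,\dots,G_r$ with $r\ge1$. Let $\mL$ be the significant contexts that satisfy (G2) for all these groups. For $T\in\mD_S\cup\{S\}$, define
\[
\tilde\mu_m(T)=\sum_{j\in T}\mu_m(\lambda_j),\qquad \tilde g(T)=\sum_{m\in\mL}\frac{w_m}{1+\tilde\mu_m(T)} .
\]
Each $\tilde\mu_m(T)$ is a linear function of $x(T)$. For $m\in\mL$, (G2) gives $|\tilde\mu_m(T)-\mu_m(T)|\le2A/\rho\le1/2$, so the contributions of $\mL$ to $g(T)$ and $\tilde g(T)$ differ by at most $4A/\rho$. Contexts that are not significant contribute at most $M/\rho$ to $g(T)$. Every other context satisfies (G1) for some $G_t$. Since $T$ meets every $G_t$, these contexts contribute at most $K/\rho$ in total. Hence
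\begin{equation}\label{eq:approx}
|g(T)-\tilde g(T)|\le(4A+M+K)/\rho\le\xi_0-\delta .
\end{equation}

Next we compare denominators. Let $m\in\mL$ and $T\in\mD_S$. Averaging (G2) over $j'\in S\cap G_t$ gives
\[
\mu_m(j)\le K^2\Big(\frac{\mu_m(S\cap G_t)}{|S\cap G_t|}+\frac2\rho\Big)\qquad\text{for all }j\in G_t .
\]
Since $|T\cap G_t|\le\Gamma|S\cap G_t|$, summing over $j\in T$ gives $\mu_m(T)\le\Gamma K^2(1+\mu_m(S))$. We also have $1+\tilde\mu_m(S)\ge(1+\mu_m(S))/2$. Therefore
\[
0<\prod_{m\in\mL}\frac{1+\tilde\mu_m(T)}{1+\tilde\mu_m(S)}\le\Gamma\kappa^{2M}\le\kappa^{2M+1}.
\]
Let $Q$ be this product, viewed as a polynomial in $x(T)$, and let $P=Q\tilde g$. Both are polynomials of degree at most $M$. By \eqref{eq:approx} and the accuracy of the estimates, they solve the first program in Step 3, with $P(x(S))=\tilde g(S)$.

Applying Lemma~\ref{lem:slates} to one group at a time shows that the hypothesis of Lemma~\ref{lem:predict} holds with $\Lambda\le\Gamma$. Hence any solution satisfies
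\[
|\hat g(S)-g(S)|\le\xi_0+\Gamma\kappa^{4M+2}\xi_0\le\xi_1 .
\]

\paragraph{Case II: arbitrary $S$.} Number all the groups $G_1,\dots,G_q$. For $x\in\R^q$, let $h_m(x)=1+\sum_tx_t\,\mu_m(S\cap G_t)$, and define
\[
Q(x)=\prod_{m=1}^M\frac{h_m(x)}{h_m(\one)},\qquad P(x)=Q(x)\sum_{m=1}^M\frac{w_m}{h_m(x)} .
\]
For every $J\subseteq[q]$ we have $0<Q(\one_J)\le1$ and $P(\one_J)/Q(\one_J)=g(S_J)$. By Case I, this pair solves the second program in Step 3, with $P(\one)=g(S)$. By Lemma~\ref{lem:predict} and \eqref{eq:absorb}, the error of the prediction is at most
\[
2(2q+1)^{2M}\xi_1\le\kappa^{4M+6}A/\rho\le A\rho^{-0.9}\le\epsilon .
\]

\paragraph{Confidence and cost.} Each run is accurate on all slates simultaneously with probability at least $3/4$. With $O(\log(A/\eta))$ runs per target, the probability that most runs are accurate for every target is at least $1-\eta$. The median is then $\epsilon$-accurate.

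A run uses at most $\Gamma A\log_28A$ slates, which gives the bound on distinct slates. The total number of queries is at most
\[
\Gamma A^2(\log_28A)^2\,\rho^{26}\log(A/\eta).
\]
Since $\rho\le2^{\poly(M)}(A/\epsilon)^{10/9}$ and $2+260/9<31$, this is at most $2^{\poly(M)}(A/\epsilon)^{31}\log(2/\eta)$. The running times were established in Section~\ref{sec:implementation}. \qed

\end{document}
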